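\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\pz}{\prec_\zeta}
\DeclareMathOperator{\sr}{srank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{Low Rank Gradients and When You Lose Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper follows the rank of the gradient of a two-layer network from initialization to convergence. We consider gradient flow under the neural-tangent-kernel scaling, with a sigmoidal activation and spiked Gaussian data, when the sample size $n$, the dimension $d$ and the width are proportional. We prove a sharp transition at $n=d$. For $n<d$ the gradient is approximately rank one and aligned with the residue, uniformly over all time. For $n>d$ this structure is transient. The stable rank grows exponentially, and at an explicit time of order $\log d$ the residue spike is overtaken by the data spike, with no sign of this in the loss. If the data spike is bounded, the stable rank reaches $d^{1-o(1)}$. After time $d^{1/2+o(1)}$ the gradient becomes approximately rank one again, through a third kind of spike: its leading singular vector is a single training input, selected independently of the labels. The final stable rank is asymptotically $n/(n-d)$, independently of the activation and the target.
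\end{abstract}

\section{Introduction}
Approximately low-rank gradients underlie both the theory of one-step feature learning \cite{ba,damian} and memory-efficient optimizers \cite{galore}. Sonthalia, Murray and Mont\'ufar \cite{smm} identified their source for two-layer networks on spiked data. The gradient is dominated by a \emph{residue spike}, aligned with the correlation between inputs and errors, and a \emph{data spike}, aligned with the leading direction of the covariance. Their analysis assumes $n<d$. For small data spikes it also assumes that the weights are independent of the data, which fails as soon as training starts. They give empirical evidence that the picture survives training. They also report a run in which the gradient switches from one spike to the other while the loss decays smoothly, and leave its analysis open.

We address two questions: \emph{1) does the gradient stay low rank when the network is trained to convergence?} and \emph{2) which direction dominates it at each time?} Our main finding is that the answers change abruptly at $\mathbf{n=d}$. The hypothesis $n<d$ of \cite{smm} marks the boundary of the region in which the residue spike lasts. Our contributions are as follows.
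\begin{itemize}
\item \textbf{Persistence for $n<d$:} The residue spike approximates the gradient with vanishing relative error, uniformly over $t\in[0,\infty)$ (Theorem~\ref{thm:under}).
\item \textbf{A Phase Transition During Training for $n>d$:} We find the growth exponent of the stable rank and the time at which the data spike takes over, including its leading constant (Theorem~\ref{thm:over}).
\item \textbf{A Third Spike:} At the end of training the gradient aligns with one training input, which we identify (Theorem~\ref{thm:late}).
\item \textbf{The Kernel at Linear Width:} The neural tangent kernel (NTK) moves by about $1/n$ in operator norm over all of training, and for $n>d$ its bottom eigenvector has a constant share of its mass on one sample (Section~\ref{sec:kernel}).
\end{itemize}

\subsection{Related work}
\textbf{Low rank gradients in two layer networks:} Spike-plus-bulk descriptions are known for the first gradient step \cite{ba,damian,cui,smm} and for the second \cite{moniri}. Low-rank dynamics from small initialization are studied in \cite{xu}, and weight outliers of infinitely wide or linear networks in \cite{lauditi}. The GaLore analysis \cite{galore} derives low stable rank for gradients that are affine in the weights. Closest to Theorem~\ref{thm:over}, Davis and Drusvyatskiy \cite{davis} show in spiked random feature regression that the nuclear rank of the gradient grows with the dimension after a burn-in. \emph{Here we treat the inner layer of a nonlinear network over an unbounded time horizon.}

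\textbf{Kernels in the proportional regime:} To leading order, such kernels are a linear kernel plus a multiple of the identity \cite{karoui,mz}, and early training follows a linear model \cite{hu}. Wang et al.\ \cite{wang} prove global convergence at a large enough linear width and leave open whether training stays in the kernel regime. A kernel drift of order one over the width appears in \cite{dyer,huang} for widths much larger than the sample size. We need this drift at linear width, together with the fluctuations of the kernel at order $n^{-1/2}$.

\textbf{Localization:} Extreme diagonal entries are known to trap the edge eigenvectors of deformed Wigner matrices \cite{ls}, and to trap the solution of the parabolic Anderson model \cite{konig}. We borrow this mechanism. In our case the diagonal, the off-diagonal part and the subspace on which they act all depend on the same data.

\section{Setup and Assumptions}
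The network has $d$ inputs and $m$ hidden neurons and is trained on $n$ samples.

\begin{assumption}[Proportional scaling]\label{as:1}
As $d\to\infty$, $n/d\to\psi_1\in(0,\infty)\setminus\{1\}$ and $m/d\to\psi_2\in(0,\infty)$.
\end{assumption}

\textbf{Data:} We use the spiked model of \cite{smm} with an isotropic bulk.

\begin{assumption}[Inputs and labels]
The inputs are i.i.d.\ $N(0,I+n^{2\nu}qq^T)$, where $\|q\|=1$ and $0\le\nu\le\nu_0$. Write
\[
x_i=b_i+\zeta z_iq,\qquad b_i\sim N(0,I-qq^T),\quad z_i\sim N(0,1),\quad \zeta=(1+n^{2\nu})^{1/2}.
\]
The labels are $y_i=f_*(b_i+z_iq)+\tau\xi_i$. The target $f_*$ has bounded Lipschitz constant and bounded mean, $\tau>0$ is fixed, and the $\xi_i$ are independent standard Gaussians.
\end{assumption}

Here $\nu_0=1/(20C_0)$, where $C_0\ge1$ is an absolute constant arising in the proofs. In matrix form $X=X_B+\zeta zq^T\in\R^{n\times d}$.

\textbf{Network:} We use the NTK scaling $f(x)=m^{-1/2}a^T\sigma(Wx)$.

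\begin{assumption}[Network parameters]
The outer weights $a_j$ are uniform on $\{-1,1\}$ and the rows $w_j$ of $W_0$ are uniform on $\mathbb S^{d-1}$. They are independent of each other and of the data.
\end{assumption}

\begin{assumption}[Activation function]\label{as:4}
The derivative $\sigma'$ is even and non-constant, and extends to a bounded holomorphic function on a strip around $\R$. For $Z\sim N(0,1)$ we have $\mu:=\E\sigma'(Z)\ne0$.
\end{assumption}

Tanh and Sigmoid, the activations in the training experiments of \cite{smm}, satisfy this assumption, as does erf. Assumptions~\ref{as:1}--\ref{as:4} are in force throughout, and all limits are in probability. Two constants govern the dynamics:
\[
v=\operatorname{Var}\sigma'(Z)>0,\qquad \lambda_*=\mu^2\big(1-\sqrt{\psi_1}\big)^2>0 .
\]

\textbf{Parameter update via gradient flow:} Let $r_t=f_t(X)-y$ be the residue and $\mathcal L_t=\|r_t\|^2/(2n)$ the loss. With $U_t=XW_t^T$, the gradient and the flow are
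\[
G_t=\frac1{n\sqrt m}X^T\big[(r_ta^T)\circ\sigma'(U_t)\big],\qquad \frac{d}{dt}W_t^T=-\frac nd\,G_t .
\]
The factor $n/d$ only sets the unit of time. We write $\|\cdot\|$ for Euclidean and operator norms, and $\sr(G)=\|G\|_F^2/\|G\|^2$ for the stable rank. As in \cite{smm}, approximate rank refers to approximation in operator norm.

\section{Training Changes the Rank of the Gradient}
Let $U^B=X_BW_0^T$. We split each row of $\sigma'(U^B)$ into its average over neurons and a centered part:
\[
\sigma'(U^B)=\hat\mu\one^T+\Phi,\qquad \Phi\one=0 .
\]
Denote the rows of $\Phi$ by $\phi_i$ and set
\[
k_i=\frac{\|b_i\|^2\|\phi_i\|^2}{md},\qquad i_*=\arg\min_i k_i .
\]
The index $i_*$ depends only on the inputs and on $W_0$. Three rank-one matrices compete:
\begin{align*}
\textbf{Residue Spike:}\quad S_1(t)&=\frac{\mu}{n\sqrt m}\,(X^Tr_t)\,a^T,\\
\textbf{Data Spike:}\quad S_2(t)&=\frac{\zeta}{n\sqrt m}\,q\,\big[z^T\big((r_ta^T)\circ\Phi\big)\big],\\
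\textbf{Sample Spike:}\quad S_*(t)&=\frac{(r_t)_{i_*}}{n\sqrt m}\,x_{i_*}(a\circ\phi_{i_*})^T .
\end{align*}
Up to the way $\sigma'$ is centered, the first two are the spikes of \cite{smm}, with their interpolant included in $S_1$.

\subsection{Fewer Samples than Dimensions ($\psi_1<1$): The Residue Spike Persists}

\begin{theorem}[Rank one for all time]\label{thm:under}
If $\psi_1<1$, then
\[
\sup_{t\ge0}\frac{\|G_t-S_1(t)\|}{\|G_t\|}\to0,\qquad \sup_{t\ge0}\sr(G_t)\le1+\frac v{\lambda_*}+o(1).
\]
Moreover, $\sr(G_t)\to1+v/\lambda_*$ uniformly over $t\ge\sqrt{\log d}$.
\end{theorem}

The error is measured relative to the current gradient, so the statement remains informative as $G_t\to0$. The limiting stable rank diverges as $\psi_1\uparrow1$.

\subsection{More Samples than Dimensions ($\psi_1>1$): From Residue Spike to Data Spike}

\begin{theorem}[Phase transition during training]\label{thm:over}
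Let $\psi_1>1$, fix $\varepsilon\in(0,1/4)$, and define
\[
t_*=\frac{(1-2\nu)\log d}{2\lambda_*},\qquad T=d^{1/2-C_0\nu-\varepsilon}.
\]
The following hold uniformly over the stated ranges of $t$.
\begin{enumerate}
\item For $0\le t\le T$, $\ \sr(G_t)=d^{\,(1-2\nu)\min(t/t_*,\,1)+o(1)}$.
\item For $0\le t\le(1-\varepsilon)t_*$, $\ \|G_t-S_1(t)\|/\|G_t\|\to0$.
\item For $(1+\varepsilon)t_*\le t\le T$, $\ \|G_t-S_2(t)\|/\|G_t\|\to0$, provided $\nu>0$.
\item For $t_*\le t\le T$ and all $k$, the best rank-$k$ approximation of $G_t$ carries at most a fraction $(k+d^{2\nu})\,d^{-1+o(1)}$ of $\|G_t\|_F^2$.
\item For $t_*/2\le t\le T$, $\ \mathcal L_t=(1+o(1))\,e^{-2v(t-t_*)}\mathcal L_{t_*}$, where $\mathcal L_{t_*}=d^{-(1-2\nu)v/\lambda_*+o(1)}$.
\end{enumerate}
\end{theorem}

For $\nu=0$ the stable rank reaches $d^{1-o(1)}$. For $\nu>0$ the leading left singular vector switches from $X^Tr_t$ to $q$ at time $t_*$, and by part 5 the loss is a single exponential across the switch. This is the type of transition reported in \cite{smm}, although that experiment used the mean-field scaling, which we do not cover.

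The loss decreases at a rate proportional to $\|G_t\|_F^2$. Part 4 therefore shows that, at any time in $[t_*,T]$, projecting the gradient to rank $d^{1-\varepsilon}$ forfeits almost all of the instantaneous progress. This can happen well before the data are fitted, because the exponent $v/\lambda_*$ in part 5 tends to zero as $\psi_1$ grows.

\subsection{The End of Training ($\psi_1>1$): The Sample Spike}

\begin{theorem}[Return to rank one]\label{thm:late}
If $\psi_1>1$, then uniformly over all $t\ge\sqrt d\,\log^4d$,
\[
\frac{\|G_t-S_*(t)\|}{\|G_t\|}\to0,\qquad \sr(G_t)\to\frac{\psi_1}{\psi_1-1},\qquad \frac{(r_t)_{i_*}^2}{\|r_t\|^2}\to1-\frac1{\psi_1}.
\]
\end{theorem}

The full-batch gradient averages over all $n$ samples, yet its leading left singular vector recovers the direction of the single input $x_{i_*}$. Nothing was planted in the data: all the $k_i$ are equal to $v+o(1)$. The last limit also shows that the residue concentration assumption of \cite{smm}, $\|r\|_\infty/\|r\|=O(\log n/\sqrt n)$, eventually fails when $n>d$.

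\section{Effect of Training on the Kernel}\label{sec:kernel}
The theorems follow from three facts about the NTK. Write $D_x=\Diag(x)$, $K=XX^T/d$ and $\Theta(U)=K\circ(\sigma'(U)\sigma'(U)^T/m)$. With $\Theta_t=\Theta(U_t)$, the flow satisfies
\begin{equation}\label{eq:flow}
\dot U_t=-m^{-1/2}KD_{r_t}\sigma'(U_t)D_a,\qquad \dot r_t=-\Theta_tr_t .
\end{equation}

\textbf{The kernel at initialization.} Put $L=D_{\hat\mu}KD_{\hat\mu}$, $K_B=X_BX_B^T/d$ and $\Gamma=\Phi\Phi^T/m$. Let $V$ be the diagonal matrix with entries $V_i=\sqrt n(k_i-v)$, and let $N$ be the off-diagonal part of $\sqrt n\,K_B\circ\Gamma$.

\begin{proposition}[Kernel expansion]\label{prop:static}
We have $\|N\|=O_P(1)$ and, with probability $1-o(1)$, $\|V\|=O(\sqrt{\log n})$ and
\[
\big\|\Theta_0-L-vI-n^{-1/2}(V+N)\big\|\le n^{-1+C_0\nu+o(1)} .
\]
\end{proposition}

\textbf{The kernel during training.} The preactivations move by about $n^{-1/2}$, which could alter the third term of this expansion. Their first-order effects cancel between neurons of opposite sign.

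\begin{proposition}[Kernel drift]\label{prop:drift}
With probability $1-o(1)$, $\ \sup_{t\ge0}\|\Theta_t-\Theta_0\|\le n^{-1+C_0\nu+o(1)}$.
\end{proposition}

The size of the residue spike is governed by $\|L^{1/2}r_t\|$. If $n<d$ then $L$ is invertible and the spike survives. If $n>d$ the residue moves into the null space of $L$, where it decays most slowly, and the spike dies. Let $P$ be the projection onto this null space and put $p=1-d/n$.

\textbf{The slowest mode.} On the null space, $V+N$ takes effect after time about $\sqrt n$. The extreme entries of $V$ exceed $\|N\|$ by a factor of order $\sqrt{\log n}$, which is enough to select one sample.

\begin{proposition}[Localization]\label{prop:loc}
Let $\psi_1>1$. With probability $1-o(1)$, the smallest eigenvalue of $\Theta_0$ is $v+o(1)$ and lies at least $n^{-1/2}/\log n$ below all the others. Its unit eigenvector $g$, with a suitable sign, satisfies $\|g-Pe_{i_*}/\sqrt p\|=o(1)$.
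\end{proposition}

\section{Conclusion}
Under the NTK scaling, whether a low-rank gradient lasts is decided by the ratio $n/d$.

\begin{center}
\fbox{\begin{tabular}{llll}
\multicolumn{4}{l}{\textbf{Which spike dominates during training?}}\\[2pt]
Regime & Time & Leading direction & Stable rank\\ \midrule
$\psi_1<1$ & all $t$ & residue $X^Tr_t$ & at most $1+v/\lambda_*$\\
$\psi_1>1$ & before $t_*$ & residue $X^Tr_t$ & $e^{2\lambda_*t}d^{o(1)}$\\
$\psi_1>1$ & from $t_*$ to $T$ & data spike $q$ (if $\nu>0$) & $d^{1-2\nu+o(1)}$\\
$\psi_1>1$ & after $\sqrt d\log^4d$ & training input $x_{i_*}$ & $\psi_1/(\psi_1-1)$
\end{tabular}}
\end{center}

The last phase occurs at a loss of $e^{-\Omega(\sqrt d)}$, so it describes the limit of the dynamics and lies beyond ordinary stopping times. We have not treated the mean-field scaling, ReLU, a power-law bulk, exponents $\nu>\nu_0$, or times between $T$ and $\sqrt d\log^4d$.

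\appendix
\section{Proofs}

\textbf{Notation.} We write $x\lesssim y$ for $x\le Cy$, $x\prec y$ for $x\le(\log n)^Cy$, and $x\pz y$ for $x\prec\zeta^Cy$. These bounds hold with probability $1-o(1)$, simultaneously for all indices and times in the stated range. The exponents of $\zeta$ are absolute and only finitely many occur. We take $C_0$ larger than all of them, so $x\pz1$ implies $x\le n^{1/10}$. Put
\[
\ell=\sqrt{\log n},\qquad Q=I-P,\qquad F=V+N,\qquad H=PFP,\qquad X^\circ=X_B+zq^T .
\]
For a matrix $A$, $A_j$ is its $j$-th column, $\|A\|_{2,\infty}$ its largest row norm, and $\|A\|_{\max}$ its largest entry in modulus.

\textbf{Regular objects.} Fix $(W_0,a)$. The array $\mathcal D=(X^\circ,\xi)$ has i.i.d.\ standard Gaussian entries, and we measure distances between arrays in Frobenius norm. We work on a set $\Omega$ of arrays that is invariant under permutations of the samples and has probability $1-o(1)$. We shrink it whenever a new invariant bound has been proved. Consider a vector $x(\mathcal D)\in\R^n$ or a matrix $M(\mathcal D)\in\R^{n\times n}$ that is equivariant under these permutations. We call it \emph{regular} if, on $\Omega$ and for some deterministic $\Lambda\prec1$,
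\[
\|x\|\le\Lambda\sqrt n\ \text{ and $x$ is $\Lambda$-Lipschitz},\qquad\text{or}\qquad
\|M\|\le\Lambda\ \text{ and $M$ is $\Lambda n^{-1/2}$-Lipschitz in operator norm}.
\]
It is \emph{$\zeta$-regular} if this holds with $\Lambda\pz1$. By Lemma~\ref{lem:sym}, regular vectors have entries $\prec1$ and $\zeta$-regular vectors have entries $\pz1$. The helper results in Appendix~\ref{app:help} do not depend on the rest of the appendix, and we use Lemma~\ref{lem:basic} without comment. When we take a union bound over $t\le\log^2n$, we do so on a grid of mesh $n^{-4}$. This suffices because the time derivatives involved are at most $n^2$.

\subsection{Kernel Proofs}
The Schur bound $\|K\circ(AB^T)\|\le\|K\|\|A\|_{2,\infty}\|B\|_{2,\infty}$ and Taylor's theorem give
\begin{align}
\|\Theta(U)-\Theta(U')\|&\lesssim\zeta^2n^{-1/2}\|U-U'\|_{2,\infty},\label{eq:lip}\\
\Theta(U+A)-\Theta(U)&=\frac1m\sum_j\Sym\big(D_{\sigma''(U_j)\circ A_j}KD_{\sigma'(U_j)}\big)+O(\zeta^2\|A\|_{\max}^2),\label{eq:taylor}
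\end{align}
where $\Sym M=M+M^T$. Both remain valid for complex entries in a narrow strip around $\R$. We also use the matrix Azuma inequality \cite[Theorem 7.1]{tropp}: a sum of $m$ symmetric $n\times n$ martingale differences of norm at most $B$ has norm at least $x$ with probability at most $2ne^{-x^2/(8mB^2)}$.

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Lemmas~\ref{lem:N} and~\ref{lem:V} bound $N$ and $V$. Next, $U_0=U^B+\zeta z(W_0q)^T$, and the second term has entries $\pz n^{-1/2}$. The signs of the $w_j^Tq$ are independent and uniform given their moduli, $U^B$ and $X$. The sum in \eqref{eq:taylor} is therefore a Rademacher series with terms $\pz m^{-3/2}$, and Azuma's inequality gives $\|\Theta_0-\Theta(U^B)\|\pz1/n$. Since $\Phi\one=0$ and $X_Bq=0$,
\[
\Theta(U^B)=L+K_B\circ\Gamma+\frac{\zeta^2}dD_z\Gamma D_z .
\]
The middle term equals $vI+n^{-1/2}F$, and the last is $\pz1/n$.
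\end{proof}

Proposition~\ref{prop:drift} is the case $\beta=1$ of the next lemma. Complex values of $\beta$ are needed for Theorem~\ref{thm:late}.

\begin{lemma}[Kernel drift]\label{lem:drift}
For $\beta\in\mathbb C$ with $|\beta|\le12$, start \eqref{eq:flow} from $(U_0,\beta r_0)$. With probability $1-o(1)$, all these solutions exist for all time, are holomorphic in $\beta$, and satisfy
\[
\|\Theta_t-\Theta_0\|\pz n^{-1},\qquad \|\dot\Theta_t\|\pz n^{-1/2}e^{-vt/2}.
\]
\end{lemma}
\begin{proof}
\textbf{Two explicit corrections.} Let $u_j=Xw_j$, $D_j=D_{\sigma'(u_j)}$ and $\bar r_t=e^{-t\Theta_0}r_0$. Define $n\times m$ matrices $A$ and $B$, vanishing at $t=0$, by
\[
\dot A_j=-a_jm^{-1/2}KD_j\bar r,\qquad \dot B_j=-a_jm^{-1/2}K\big(\sigma''(u_j)\circ A_j\circ\bar r\big).
\]
Proposition~\ref{prop:static} gives $\Theta_0\succeq(v-o(1))I$. For $t\le\log^2n$, Lemma~\ref{lem:reg} shows in turn that $e^{0.9vt}\bar r$, $e^{0.9vt}\sqrt m\dot A_j$, $\sqrt mA_j$ and $e^{0.9vt}m\dot B_j$ are $\zeta$-regular. Hence
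\begin{equation}\label{eq:AB}
\|\bar r\|_\infty+\sqrt n\,\|\dot A\|_{\max}+n\|\dot B\|_{\max}\pz e^{-vt/2}.
\end{equation}
For $t\ge\log^2n$ the same bound follows from $\|\bar r_t\|\le e^{-0.9vt}\|r_0\|$.

\textbf{Cancellation.} Let $\tilde U=U_0+\beta A+\beta^2B$. We claim that
\begin{equation}\label{eq:cancel}
\|\Theta(\tilde U)-\Theta_0\|\pz1/n .
\end{equation}
By \eqref{eq:AB} we may assume $t\le\log^2n$. We have $A_j=-a_jm^{-1/2}J_jr_0$, where $J_j=KD_j\int_0^te^{-s\Theta_0}ds$ does not depend on $a$. By \eqref{eq:lip}, \eqref{eq:taylor} and \eqref{eq:AB}, it suffices to prove
\[
\Big\|\sum_ja_jM_j(r_0)\Big\|\pz\sqrt m,\qquad\text{where } M_j(x)=\Sym\big(D_{\sigma''(u_j)\circ J_jx}KD_j\big).
\]
The map $M_j$ is linear, and $\|M_j(x)\|\lesssim\zeta^2\|J_jx\|_\infty\pz1$ for $\zeta$-regular $x$. Split
\[
r_0=(f^{<j}-y)+f^{>j}+a_jm^{-1/2}\sigma(u_j),
\]
where $f^{<j}$ and $f^{>j}$ are the contributions to $f_0(X)$ of the neurons before and after $j$. The vectors $f^{<j}-y$, $f^{>j}$ and $\sigma(u_j)$ are $\zeta$-regular. The third part contributes $\pz\sqrt m$ by the triangle inequality. Given the data and $W_0$, the first part yields a martingale in the order $a_1,\dots,a_m$, and the second a martingale in the reverse order. Replace each coefficient $M_j(\cdot)$ by zero when it exceeds its high-probability bound. This preserves the martingale property and changes nothing with probability $1-o(1)$. Azuma's inequality now proves \eqref{eq:cancel}.

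\textbf{The remainder.} Let $\Delta=U-\tilde U$ and $e=r-\beta\bar r$, and work up to the first time that $\|\Delta\|_F=n^{-1/4}$. Until then $U$ stays in the strip and $\|\Theta_t-\Theta_0\|=o(1)$. We have
\[
\dot e=-\Theta_te-\beta(\Theta_t-\Theta_0)\bar r .
\]
Put $\tilde D_j=D_{\sigma'(\tilde U_j)}$ and $\delta_j=D_{\sigma'(U_j)}-\tilde D_j$. Then
\[
\big(\Theta_t-\Theta(\tilde U)\big)\bar r=\frac1m\sum_j\big(\delta_jK\tilde D_j\bar r+D_{\sigma'(U_j)}K\delta_j\bar r\big).
\]
By \eqref{eq:AB}, $\|K\tilde D_j\bar r\|_\infty\le\|KD_j\bar r\|_\infty+\|K(\tilde D_j-D_j)\bar r\|\pz e^{-vt/2}$. So the $j$-th summand has norm $\pz e^{-vt/2}\|\Delta_j\|$, and the average has norm $\pz n^{-1/2}e^{-vt/2}\|\Delta\|_F$. Together with \eqref{eq:cancel}, this bounds the forcing term for $e$ by $\pz n^{-1/2}e^{-vt/2}$. The homogeneous equation contracts at rate at least $0.9v$, so $\|e\|\pz n^{-1/2}e^{-vt/2}$.

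Next, with the $O(\cdot)$ term understood entrywise,
\[
\dot\Delta_j=-a_jm^{-1/2}K\big[\sigma'(U_j)\circ e+O(|A_j|^2+|B_j|+|\Delta_j|)\circ\bar r\big].
\]
Since $\|A\circ A\|_F+\|B\|_F\pz1$, we obtain
\begin{equation}\label{eq:Delta}
\|\dot\Delta\|_F\pz n^{-1/2}e^{-vt/2},\qquad \|\Delta\|_F\pz n^{-1/2}.
\end{equation}
The stopping time is therefore never reached. Both claimed bounds follow from \eqref{eq:lip} and \eqref{eq:AB}--\eqref{eq:Delta}. The vector field is holomorphic, so the solutions are holomorphic in $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
We first study $H$ on the range of $P$. Take $\delta$ and $\mathcal S=\{i:V_i\le V_{i_*}+\delta\ell\}$ from Lemma~\ref{lem:V}, so that $|\mathcal S|\le n^{1/10}$. Let $\mathcal U=\operatorname{span}\{Pe_i:i\in\mathcal S\}$, and let $\mathcal U^\perp$ be its orthogonal complement in the range of $P$. Write $H_{\mathcal U}$ and $H_\perp$ for the diagonal blocks of $H$, and $\mathcal C:\mathcal U\to\mathcal U^\perp$ for the off-diagonal block.

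\textbf{Lower bound on $H_\perp$.} A unit vector $x\in\mathcal U^\perp$ vanishes on $\mathcal S$. The set $\mathcal T=\{i:V_i<-\sqrt\ell\}$ has size $o(n)$, so $\sum_{i\in\mathcal T}x_i^2\le\|P_{\mathcal{TT}}\|\le p+o(1)$ by Lemma~\ref{lem:basic}. Since $V_{i_*}+\delta\ell<0$, we get $x^TVx\ge(p+o(1))(V_{i_*}+\delta\ell)-\sqrt\ell$. As $\|N\|=O_P(1)$,
\begin{equation}\label{eq:perp}
H_\perp\succeq\big(pV_{i_*}+p\delta\ell-o(\ell)\big)I .
\end{equation}

\textbf{The other blocks.} Let $P_{\rm off}$ be the off-diagonal part of $P$, and set
\[
M=P(VP_{\rm off}+NP),\qquad \kappa_0=\frac{\tr M}{np},\qquad M'=M-\kappa_0P .
\]
Then
\begin{equation}\label{eq:quasi}
HPe_i=(P_{ii}V_i+\kappa_0)Pe_i+M'e_i .
\end{equation}
Lemmas~\ref{lem:sym} and~\ref{lem:reg} give $\|P-pI\|_{\max}\prec n^{-1/2}$. If a vector has entries and Lipschitz constant $\prec n^{-1/2}$, then so does its product with $V$, because $(V_i)_i$ is regular. The columns of $M$ and $M'$ thus have Lipschitz constant $\prec n^{-1/2}$, and Lemma~\ref{lem:sym} gives $\|M'\|_{\max}\prec n^{-1/2}$. It follows that the columns of $FM'$ also have Lipschitz constant $\prec n^{-1/2}$. By Lemma~\ref{lem:sym} again, the Gram matrices of the columns of $M'$ and of $FM'$ equal
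\[
n^{-1}\|M'\|_F^2\,I\qquad\text{and}\qquad n^{-1}\|FM'\|_F^2\,I,
\]
up to entrywise errors $\prec n^{-1/2}$. These two scalars and $\kappa_0$ are $O_P(1)$. Indeed, $\|N\|=O_P(1)$, $\|V\|_F^2=O_P(n)$, and $\|VPV\|_F^2\le\sum_iV_i^4=O_P(n)$ by H\"older's inequality for Schatten norms.

On $\mathcal S\times\mathcal S$, entrywise errors $\prec n^{-1/2}$ have operator norm $\prec n^{-2/5}$. Orthonormalize the vectors $Pe_i/\sqrt p$, $i\in\mathcal S$, using the inverse square root of their Gram matrix. In this basis \eqref{eq:quasi} gives
\[
H_{\mathcal U}=\Diag(pV_i+\kappa_0)+O(n^{-1/3}),\qquad \mathcal C^T\mathcal C=\kappa_1I+O(n^{-1/3}),\qquad \|H_\perp\mathcal C\|=O_P(1),
\]
where $\kappa_1=\|M'\|_F^2/(np)$.

\textbf{Schur complement.} Let $\lambda\le pV_{i_*}+p\delta\ell/2$. Then $\lambda\le-p\delta\ell$, and $\|(H_\perp-\lambda)^{-1}\|\lesssim1/\ell$ by \eqref{eq:perp}. Using
\[
(H_\perp-\lambda)^{-1}=|\lambda|^{-1}\big(I-(H_\perp-\lambda)^{-1}H_\perp\big),
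\]
we find, uniformly in such $\lambda$,
\begin{equation}\label{eq:schur}
H_{\mathcal U}-\lambda-\mathcal C^T(H_\perp-\lambda)^{-1}\mathcal C=\Diag(pV_i)-\chi(\lambda)I+O_P(\ell^{-2}),
\end{equation}
where $\chi(\lambda)=\lambda-\kappa_0+\kappa_1/|\lambda|$ has derivative $1+o(1)$. The number of eigenvalues of $H$ below $\lambda$ equals the number of negative eigenvalues of \eqref{eq:schur}.

Put $\omega=p\ell^{-3/2}$. By Lemma~\ref{lem:V}, $pV_i\ge pV_{i_*}+\omega$ for $i\ne i_*$. The count is therefore exactly one whenever $\chi(\lambda)-pV_{i_*}\in[\omega/3,2\omega/3]$. Such $\lambda$ equal $pV_{i_*}+O_P(1)$ and lie in the allowed range. So the lowest eigenvalue of $H$ is simple and separated from the others by at least $\omega/4$. The $\mathcal U$-component of its unit eigenvector is a null vector of \eqref{eq:schur}, and thus has norm $O_P(\ell^{-2}/\omega)=o(1)$ off the coordinate $i_*$. The $\mathcal U^\perp$-component has norm at most $\|(H_\perp-\lambda)^{-1}\mathcal C\|=o(1)$. Hence this eigenvector is $\pm Pe_{i_*}/\sqrt p+o(1)$.

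\textbf{Return to $\Theta_0$.} We have $\sqrt n(\Theta_0-vI)=\sqrt nL+F+O(n^{-1/3})$, with $L\succeq\lambda_*Q/2$ and $\|F\|\lesssim\ell$. Young's inequality applied to the terms $PFQ+QFP$ gives
\[
\sqrt n(\Theta_0-vI)\succeq H+\tfrac14\lambda_*\sqrt n\,Q-O(n^{-1/3})I .
\]
The two lowest eigenvalues of the left side are thus at least those of $H$, up to $O(n^{-1/3})$. Its quadratic form agrees with that of $H$ on the range of $P$, up to the same error. Testing with the lowest eigenvector of $H$ transfers both the gap and the eigenvector, since $n^{-1/3}\ll1/\log n\ll\omega$.
\end{proof}

\subsection{Gradient Proofs}

\begin{lemma}\label{lem:slopes}
$\sup_{t\ge0}\|\sigma'(U_t)-\sigma'(U^B)\|\pz1$.
\end{lemma}
\begin{proof}
By Taylor's theorem, \eqref{eq:AB} and \eqref{eq:Delta}, the difference equals
\[
\zeta D_z\,\sigma''(U^B)\,D_{W_0q}+\sigma''(U_0)\circ A
\]
up to a matrix of Frobenius norm $\pz1$. The first term has norm $\prec\zeta$. Column $j$ of the second is $-a_jm^{-1/2}h_\alpha(w_j)$, where $\alpha=\int_0^t\bar r_s\,ds$ and
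\[
h_\alpha(w)=\sigma''(Xw)\circ\operatorname{clip}_\Lambda\big(K(\alpha\circ\sigma'(Xw))\big).
\]
Here entries are clipped to $[-\Lambda,\Lambda]$. By \eqref{eq:AB} we can choose a deterministic $\Lambda\pz1$ so that the clipping is inactive and $\|\alpha\|_\infty\le\Lambda$.

Now fix $X$ and any $\alpha\in[-\Lambda,\Lambda]^n$. The map $h_\alpha$ is odd, with Lipschitz constant $\pz\sqrt n$. By concentration on the sphere, the $h_\alpha(w_j)$ are independent centered vectors with subgaussian norm $\pz1$. A net argument shows that the matrix with these columns has norm $\pz\sqrt n$, except with probability $e^{-n\log^2n}$. A union bound over an $n^{-2}$-net of the cube, which has $e^{O(n\log n)}$ points, makes this uniform in $\alpha$.
\end{proof}

\textbf{Decomposition.} Put $\tilde r=e^{vt}r_t$ and $\hat G=(n/\sqrt d)\,e^{vt}G_tD_a$. Then $\hat G=E_1+E_2+E_3+E_4$, where
\[
E_1=\frac{X^TD_{\hat\mu}\tilde r\,\one^T}{\sqrt{md}},\qquad E_2=\frac{\zeta q(z\circ\tilde r)^T\Phi}{\sqrt{md}},\qquad E_3=\frac{X_B^TD_{\tilde r}\Phi}{\sqrt{md}},
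\]
and $E_4$ comes from the difference in Lemma~\ref{lem:slopes}. For all $t$,
\begin{equation}\label{eq:pieces}
\|E_1\|=\|L^{1/2}\tilde r\|,\qquad \|E_2\|\prec\frac{\zeta\|\tilde r\|}{\sqrt n},\qquad \|E_3\|\lesssim\|\tilde r\|_\infty,\qquad \|E_4\|\pz\frac{\|\tilde r\|_\infty}{\sqrt n},
\end{equation}
and
\begin{equation}\label{eq:frob}
\|\hat G\|_F^2=\tilde r^T\Theta_t\tilde r=\|E_1\|^2+(v+o(1))\|\tilde r\|^2 .
\end{equation}
Under the same rescaling, $S_2$ becomes $E_2$, and $S_1$ becomes $E_1$ up to an error $\prec\zeta\|\tilde r\|/\sqrt n$.

The kernel estimates give $\dot{\tilde r}=-(L+n^{-1/2}F+R_t)\tilde r$ with $\|R_t\|\pz1/n$. For $t\le d^{1/2-\varepsilon}$ it follows that $\|\tilde r\|\le2\|r_0\|\prec\sqrt n$, and so $\|(n^{-1/2}F+R_t)\tilde r\|\prec1$. The spectral gap of $L$ gives $\int_0^\infty\|L^{1/2}e^{-sL}\|\,ds\lesssim1$. By Duhamel's formula, for these $t$,
\begin{equation}\label{eq:duh}
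\|\tilde r-e^{-tL}r_0\|\prec t,\qquad \|L^{1/2}(\tilde r-e^{-tL}r_0)\|\prec1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Here $L\succeq(\lambda_*-o(1))I$. By \eqref{eq:pieces} and \eqref{eq:frob}, it suffices to prove that $\sup_t\|r_t\|_\infty/\|r_t\|\to0$, and that $r_t^TLr_t/\|r_t\|^2\to\lambda_*$ uniformly over $t\ge t_0:=\sqrt{\log d}$.

\textbf{Early times.} For $t\le t_0$, \eqref{eq:duh} and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:lower}
\|\tilde r\|\ge\frac{\sqrt n}{2\log n}e^{-(\lambda_*+\epsilon_n)t}=n^{1/2-o(1)} .
\end{equation}
Since $e^{-tL}r_0$ is $\zeta$-regular, $\|\tilde r\|_\infty\pz1$. This proves the first claim for $t\le t_0$.

\textbf{Late times.} Let $\varrho_t=r_t^T\Theta_tr_t/\|r_t\|^2=-\frac d{dt}\log\|r_t\|$. Differentiation and the Cauchy--Schwarz inequality give $\dot\varrho_t\le\|\dot\Theta_t\|$, and the integral of the right side over $[0,\infty)$ is $o(1)$. For every $t\ge t_0$, \eqref{eq:lower} therefore yields
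\[
\varrho_t\le\frac1{t_0}\int_0^{t_0}\varrho_s\,ds+o(1)=\frac1{t_0}\log\frac{\|r_0\|}{\|r_{t_0}\|}+o(1)\le v+\lambda_*+o(1).
\]
This proves the second claim. Fix $\eta>0$, and let $\Pi$ project onto the eigenspaces of $L$ with eigenvalue at most $\lambda_*+\eta$. The second claim gives $\|r_t-\Pi r_t\|=o(\|r_t\|)$, so $\|r_t\|_\infty^2/\|r_t\|^2\le\max_i\Pi_{ii}+o(1)$. Now $\Pi\preceq e^{1-(L-\lambda_*)/\eta}$, and the latter matrix is $\zeta$-regular. By Lemma~\ref{lem:sym},
\[
\max_i\Pi_{ii}\le n^{-1}\tr e^{1-(L-\lambda_*)/\eta}+o(1).
\]
The limiting spectral law of $L$ is a scaled Marchenko--Pastur law, with lower edge $\lambda_*$ and no atom. So the limit of the right side tends to zero as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Throughout, $t\le T$.

\textbf{Residue spike.} Let $\rho_t=\|L^{1/2}e^{-tL}r_0\|$. By \eqref{eq:duh}, $|\|E_1\|-\rho_t|\prec1$. Lemma~\ref{lem:basic} gives
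\begin{equation}\label{eq:rho}
\rho_t\ge n^{1/2-o(1)}e^{-(\lambda_*+\epsilon_n)t}\quad(t\ge0),\qquad \rho_t\le n^{1/2+o(1)}e^{-(\lambda_*-\epsilon_n)t}\quad(t\ge1).
\end{equation}
Since $\|Pr_0\|\gtrsim\sqrt n$, \eqref{eq:duh} gives $\|\tilde r\|=n^{1/2+o(1)}$. It also gives, for some $c>0$,
\begin{equation}\label{eq:frozen}
\|\tilde r-Pr_0\|\le n^{1/2-c}\qquad(t\ge t_*/2).
\end{equation}
This proves part 5.

\textbf{Data spike.} By \eqref{eq:pieces}, $\|E_2\|\prec\zeta$. We claim that $\|E_2\|\gtrsim\zeta$ for $t\ge t_*/2$. By \eqref{eq:frozen} it suffices to prove $\|\Phi^TD_zPr_0\|\gtrsim n$.

Let $P_B$ project onto the orthogonal complement of the columns of $X_B$. Both $P_B$ and $\Phi$ are independent of $z$. The function $z\mapsto\|\Phi^TD_zP_B\|_F$ is $O(\sqrt n)$-Lipschitz, with mean square $\sum_i\|\phi_i\|^2(P_B)_{ii}\gtrsim n^2$. It is therefore $\gtrsim n$. The matrix $P-P_B$ is the sum of a rank-one matrix of norm one and a matrix of norm $\prec n^{-1/2}$, so $\|\Phi^TD_zP\|_F\gtrsim n$ as well. Finally, as a function of the noise $\xi$, the norm $\|\Phi^TD_zPr_0\|$ has Lipschitz constant $\prec\sqrt n$ and mean square at least $\tau^2\|\Phi^TD_zP\|_F^2$. Gaussian concentration proves the claim.

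\textbf{Bulk.} We claim that
\begin{equation}\label{eq:inf}
\|\tilde r\|_\infty\prec1+n^{1/10}e^{-(\lambda_*-\epsilon_n)t}.
\end{equation}
For $t\le\log^2n$, put $\lambda=\lambda_*-\epsilon_n$ and write $e^{-tL}r_0=Pr_0+e^{-t(L+\lambda P)}Qr_0$. The first term is regular. The second is $e^{-\lambda t}$ times a $\zeta$-regular vector, because $L+\lambda P\succeq\lambda I$. Now apply \eqref{eq:duh}.

For larger $t$, use the equation
\[
\frac d{dt}P\tilde r=-n^{-1/2}HP\tilde r-n^{-1/2}PFQ\tilde r-PR_t\tilde r .
\]
By \eqref{eq:duh}, $\|Q\tilde r\|\prec1+\sqrt n\,e^{-\lambda_*t/2}$. With our choice of $T$, the norms of the last two terms have integrals $\prec1$ over $[0,T]$. Thus $\|\tilde r-e^{-tH/\sqrt n}Pr_0\|\prec1$ for $t\ge\log^2n$. Since $t\|H\|/\sqrt n\prec n^{-\varepsilon}$, truncating the exponential series at order $\lceil1/\varepsilon\rceil$ changes this vector by $o(1)$. Each remaining vector $H^kPr_0$ is regular by Lemma~\ref{lem:reg}. This proves \eqref{eq:inf}.

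\textbf{Comparison.} If $t\le(1-\varepsilon)t_*$, then $\rho_t\ge\zeta n^{\varepsilon(1/2-\nu)-o(1)}$. By \eqref{eq:pieces}, \eqref{eq:rho} and \eqref{eq:inf}, the terms $E_2,E_3,E_4$ are $o(\rho_t)$, and so is the difference between $E_1$ and the rescaled $S_1$. This proves part 2.

If $t\ge t_*/2$, then $\|E_3\|\prec1$ and $\|E_4\|=o(1)$. If moreover $t\ge(1+\varepsilon)t_*$ and $\nu>0$, then $\|E_1\|=o(\zeta)$. This proves part 3.

The spikes cannot cancel each other. Indeed, for $E=E_1+E_2+E_3$ we have $E_1=E\one\one^T/m$ and $E_2=qq^TE(I-\one\one^T/m)$. Hence $\|\hat G\|=(\rho_t+\zeta)n^{o(1)}$ for all $t\le T$. With \eqref{eq:frob} and \eqref{eq:rho},
\[
\sr(G_t)=n^{o(1)}\Big(1+\frac n{(\rho_t+\zeta)^2}\Big)=n^{o(1)}\min\big(e^{2\lambda_*t},\,n/\zeta^2\big),
\]
which is part 1. For $t\ge t_*$, the two largest singular values of $\hat G$ are at most $\zeta n^{o(1)}$, the others are at most $\|E_3+E_4\|\prec1$, and $\|\hat G\|_F^2\gtrsim n$. This proves part 4.
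\end{proof}

For Theorem~\ref{thm:late} we must show that the trajectory does not miss the slowest mode. Its initial component along $g$ is only of order one, and our bound on the kernel drift does not exclude a cancellation of that size. We exclude it with Cartan's estimate \cite[Chapter I, Theorem 11]{levin}. This states that if $h$ is holomorphic on $|\beta|\le2eR$, $h(0)=1$ and $0<\eta<1$, then
\[
\log|h(\beta)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\beta'|=2eR}|h(\beta')|
\]
for all $|\beta|\le R$ outside a family of discs whose radii sum to at most $4\eta R$.

\begin{proof}[Proof of Theorem~\ref{thm:late}]
\textbf{Amplitude of the slowest mode.} Consider the flows of Lemma~\ref{lem:drift}, with residues $r_t(\beta)$. Their kernels converge to a limit $\Theta_\infty(\beta)$, holomorphic in $\beta$, and
\[
\|\Theta_t-\Theta_\infty\|\le e^{-vt/2},\qquad \|r_t(\beta)\|\le|\beta|\,\|r_0\|\,e^{-(v-o(1))t}.
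\]
The drift $\|\Theta_\infty-\Theta_0\|\pz1/n$ is much smaller than the gap in Proposition~\ref{prop:loc}. The lowest eigenvalue of $\Theta_0$ therefore continues to a simple eigenvalue $\lambda(\beta)=v+o(1)$ of $\Theta_\infty(\beta)$, with spectral projection $\Pi(\beta)=gg^T+o(1)$. Both are holomorphic. Define
\[
h(\beta)=\lim_{t\to\infty}e^{\lambda t}g^T\Pi\,\frac{r_t(\beta)}\beta=g^T\Pi r_0-\int_0^\infty e^{\lambda t}g^T\Pi(\Theta_t-\Theta_\infty)\frac{r_t(\beta)}\beta\,dt .
\]
This function is holomorphic on $|\beta|<12$, with $|h|\le n$ and $h(0)=g^Tr_0$. Since $g$ is independent of the label noise, $|h(0)|\ge1/n$ with probability $1-o(1)$. Apply Cartan's estimate to $h/h(0)$ with $R=2$ and $\eta=n^{-2}$. It gives $|h(\beta)|\ge e^{-C\log^2n}$ for all but an $O(1/n)$ fraction of $\beta\in[1,1+1/n]$.

For such a real $\beta$, the matrix $\Theta_\infty$ is symmetric with gap at least $n^{-1/2}/(2\log n)$. Duhamel's formula gives
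\[
e^{\lambda t}\|\Pi r_t(\beta)\|\ge|h(\beta)|-ne^{-vt/4},\qquad e^{\lambda t}\|(I-\Pi)r_t(\beta)\|\le n\exp\Big(-\frac t{2\sqrt n\log n}\Big).
\]
For all $t\ge\sqrt d\log^4d$, the unit vector $\hat r=r_t(\beta)/\|r_t(\beta)\|$ is thus within $n^{-10}$ of a lowest unit eigenvector of $\Theta_\infty$. Since $\|\Theta_\infty-L-vI\|=o(1)$, we conclude that, uniformly over these $t$,
\begin{equation}\label{eq:align}
\hat r=\pm Pe_{i_*}/\sqrt p+o(1),\qquad \hat r^TL\hat r=o(1).
\end{equation}

\textbf{Removing $\beta$.} We have shown that \eqref{eq:align} holds with probability $1-o(1)$ when the initial residue is $\beta r_0$, with $\beta$ independent and uniform on $[1,1+1/n]$. Given $(X,W_0,a)$, the law of $r_0$ is Gaussian with covariance $\tau^2I$ and mean of norm $\prec\sqrt n$. The Kullback--Leibler divergence between the laws of $\beta r_0$ and $r_0$ is therefore $\prec(\beta-1)^2n\le1/n$. By Pinsker's inequality, \eqref{eq:align} also holds with probability $1-o(1)$ for $\beta=1$.

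\textbf{The gradient.} Since $\|P-pI\|_{\max}=o(1)$, \eqref{eq:align} gives $\hat r_{i_*}^2=p+o(1)$ and $\max_{i\ne i_*}|\hat r_i|=o(1)$. By \eqref{eq:pieces} and \eqref{eq:align}, the terms $E_1,E_2,E_4$ are $o(\|\tilde r\|)$. So is the contribution to $E_3$ of the samples other than $i_*$. Hence, in operator norm,
\[
\frac{\hat G}{\|\tilde r\|}=\hat r_{i_*}\frac{b_{i_*}\phi_{i_*}^T}{\sqrt{md}}+o(1).
\]
We may replace $b_{i_*}$ by $x_{i_*}$, because $\zeta\|z\|_\infty=o(\sqrt d)$. The squared operator norm is $pk_{i_*}+o(1)=pv+o(1)$, and by \eqref{eq:frob} the squared Frobenius norm is $v+o(1)$. So $\sr(G_t)=1/p+o(1)$.
\end{proof}

\subsection{Helper Results: Concentration and Extreme Values}\label{app:help}

\begin{lemma}[Standard bounds]\label{lem:basic}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item $\|W_0\|\lesssim1$, $\|W_0q\|_\infty\prec n^{-1/2}$, $\|z\|_\infty\le\log n$, and $\|X^\circ\|+\|\Phi\|+\|\sigma''(U^B)\|\lesssim\sqrt n$. The numbers $\hat\mu_i-\mu$, $\|\phi_i\|^2/m-v$ and $\|b_i\|^2/d-1$ are $\prec n^{-1/2}$ in modulus.
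\item The matrices $L$ and $\mu^2X^\circ X^{\circ T}/d$ have the same limiting spectral law. For some deterministic $\epsilon_n\to0$, the nonzero eigenvalues of $L$ are at least $\lambda_*-\epsilon_n$, and the projection of $r_0$ onto the eigenspaces with eigenvalue in $(0,\lambda_*+\epsilon_n]$ has norm at least $\sqrt n/\log n$.
\item Let $\psi_1>1$, and let $P^\circ$ project onto the orthogonal complement of the columns of $X^\circ$. Then $\|P-P^\circ\|\prec n^{-1/2}$ and $\|Pr_0\|\gtrsim\sqrt n$. Also $\|P_{\mathcal{TT}}\|\le p+o(1)$, uniformly over sets $\mathcal T$ of size at most a given $o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $W_0$, $z$, $b_i$ and $X^\circ$ are standard. Given $W_0$, the rows of $\Phi$ and of $\sigma''(U^B)$ are independent $O(1)$-Lipschitz functions of Gaussian vectors. Each $w_j^Tb_i$ has variance $1-(w_j^Tq)^2$ and $\sigma''$ is odd, so these rows have means of norm $\prec n^{-1/2}$. Gaussian concentration and a net argument give the rest of part 1.

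For part 2, note that $XX^T=X^\circ X^{\circ T}+(\zeta^2-1)zz^T$ has the same rank as $X^\circ X^{\circ T}$, and that $D_{\hat\mu}=\mu I+o(1)$ changes each eigenvalue by a factor $\mu^2+o(1)$. The claims about eigenvalues follow from the Marchenko--Pastur and Bai--Yin theorems. For fixed $\eta>0$, a positive fraction of the eigenvalues lies in $(0,\lambda_*+\eta]$. The label noise is independent of $L$, so the corresponding projection of $r_0$ has norm $\gtrsim\sqrt n$. Now let $\eta$ tend to zero slowly.

The same argument bounds $\|Pr_0\|$. Since $Q$ projects onto the columns of $D_{\hat\mu}X^\circ$, we have $\|P-P^\circ\|\lesssim\|D_{\hat\mu}-\mu I\|$. The projection $P^\circ$ is uniformly distributed, so $\mathbb P(|x^TP^\circ x-p|>\eta)\le2e^{-c\eta^2n}$ for each unit vector $x$. The unit vectors with support of size $o(n)$ have an $\eta$-net with $e^{o(n)}$ points, which proves the last claim.
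\end{proof}

\begin{lemma}[Symmetry and concentration]\label{lem:sym}
Let $x$ and $M$ be equivariant. Suppose that on $\Omega$ we have $\|x\|\le\Lambda\sqrt n$ and $\|M\|\le\Lambda$, each entry of $x$ is $\Lambda$-Lipschitz, and each entry of $M$ is $\Lambda n^{-1/2}$-Lipschitz. Then on $\Omega$, outside an event of probability $e^{-c\log^2n}$,
\[
\|x\|_\infty\lesssim\Lambda\log n,\qquad \|M-n^{-1}(\tr M)I\|_{\max}\lesssim\Lambda n^{-1/2}\log n .
\]
\end{lemma}
\begin{proof}
Extend $x_i$ to all arrays by $\inf_{\mathcal D'\in\Omega}\{x_i(\mathcal D')+\Lambda\|\mathcal D-\mathcal D'\|_F\}$. The extensions are $\Lambda$-Lipschitz and equivariant, so they have a common mean. By Gaussian concentration they differ from each other by at most $2\Lambda\log n$. On $\Omega$, at least one of them has modulus at most $\Lambda$. For $M$, argue in the same way for the diagonal and the off-diagonal entries separately, noting that some off-diagonal entry has modulus at most $\Lambda/\sqrt{n-1}$.
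\end{proof}

\begin{lemma}[Off-diagonal part]\label{lem:N}
$\|N\|=O_P(1)$.
\end{lemma}
\begin{proof}
A similar bound for quadratic features appears in \cite{bmmp}. We use the following case of \cite[Theorem 1]{alpt}. If $Y_1,\dots,Y_n\in\R^n$ are independent, $\|Y_i\|\lesssim\sqrt n$, and their one-dimensional marginals have bounded subexponential norm, then the matrix with these rows has norm $O(\sqrt n)$ with probability $1-2e^{-c\sqrt n}$.

Fix $W_0$ satisfying Lemma~\ref{lem:basic}. Then $K_B\circ\Gamma=\Xi\Xi^T$, where $\Xi$ has i.i.d.\ rows $\theta_i=b_i\otimes\phi_i/\sqrt{md}$. These rows are centered, because $\phi_i$ is an even function of $b_i$. For a matrix $A$, the gradient of $b\mapsto b^TA\phi(b)$ has norm $\lesssim\|A\phi\|+\|A^Tb\|$. Its $L^k$ norm is $\lesssim\sqrt k\|A\|_F$, by concentration and $\|\E\phi\phi^T\|\lesssim1$. The Gaussian inequality $\|h-\E h\|_{L^k}\lesssim\sqrt k\,\|\nabla h\|_{L^k}$ then shows that $\langle\theta_i,A\rangle$ has subexponential norm $\lesssim\|A\|_F/n$.

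Let $\Xi'$ be an independent copy of $\Xi$. By the Schur bound, $\|\Xi\|,\|\Xi'\|\lesssim1$ with probability $1-e^{-cn}$. Given such a $\Xi'$, the vectors $Y_i=n\Xi'\theta_i$ are independent with bounded subexponential marginals. Given $\theta_i$ of bounded norm, $\|Y_i\|^2$ is a sum of $n$ independent variables with bounded moments of each order. So $\max_i\|Y_i\|\lesssim\sqrt n$ with probability $1-O(n^{-10})$. Truncate the $Y_i$ at this level and apply the cited theorem. This gives $\|\Xi\Xi'^T\|\lesssim n^{-1/2}$ with probability $1-O(n^{-10})$. The same bound holds in expectation, since $\E\|\Xi\Xi'^T\|_F^2\lesssim1$.

Finally, the off-diagonal part of $\Xi\Xi^T$ is four times the average, over all sets $\mathcal T\subset[n]$, of its $\mathcal T\times\mathcal T^c$ block padded with zeros. Each such block has the law of a submatrix of $\Xi\Xi'^T$. Hence $\E\|N\|\le4\sqrt n\,\E\|\Xi\Xi'^T\|\lesssim1$.
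\end{proof}

\begin{lemma}[Extreme diagonal entries]\label{lem:V}
We have $\sum_iV_i^4=O_P(n)$. There is a constant $\delta>0$ such that, with probability $1-o(1)$,
\[
\|V\|\lesssim\ell,\qquad V_{i_*}\le-2\delta\ell,\qquad \#\{i:V_i\le V_{i_*}+\delta\ell\}\le n^{1/10},\qquad \min_{i\ne i_*}V_i\ge V_{i_*}+\ell^{-3/2}.
\]
\end{lemma}
\begin{proof}
Fix $W_0$ satisfying Lemma~\ref{lem:basic}. The variables $R_i=\|b_i\|-\sqrt d$ and $\hat b_i=\sqrt d\,b_i/\|b_i\|$ are independent. Let $\hat v_i(s)$ be the empirical variance over $j$ of $\sigma'(s\,w_j^T\hat b_i)$. Then $k_i=s^2\hat v_i(s)$ at $s=1+R_i/\sqrt d$. The second derivative of $\hat v_i$ is bounded, and $\hat v_i(1)$ and $\hat v_i'(1)$ are $O(n^{-1/2})$-Lipschitz in $\hat b_i$. By concentration on the sphere, they differ by subgaussian errors of order $n^{-1/2}$ from their Gaussian values, which are $v$ and
\[
2\operatorname{Cov}\big(\sigma'(Z),Z\sigma''(Z)\big)=\E\big[(Z^2-1)(\sigma'(Z)-\mu)^2\big].
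\]
Taylor's theorem gives $|V_i-Y_i|\prec n^{-1/2}$, where
\[
Y_i=c_\sigma R_i+\sqrt n\,(\hat v_i(1)-v),\qquad c_\sigma=\sqrt{n/d}\;\E\big[(1+Z^2)(\sigma'(Z)-\mu)^2\big]>0 .
\]
The $Y_i$ are i.i.d.\ with bounded subgaussian norm. This proves the bounds on $\|V\|$ and $\sum_iV_i^4$.

Let $\mathsf F$ be the distribution function of $Y_i$. Outside an event of probability $n^{-2}$ we have $|R_i|\lesssim\ell$, and on any such range the logarithm of the density of $R_i$ is $O(\ell)$-Lipschitz. Conditioning on $\hat b_i$ and shifting $R_i$ gives
\begin{equation}\label{eq:shift}
\mathsf F(x+s)\le e^{Cs\ell}\mathsf F(x)+n^{-2}\qquad(x\in\R,\ 0\le s\le\ell).
\end{equation}
Choose $\delta<\min(1/3,1/(60C))$. The median $x_0$ is bounded, and \eqref{eq:shift} gives $\mathsf F(x_0-3\delta\ell)\ge n^{-3C\delta}/4$. Thus $\min_iY_i\le x_0-3\delta\ell$ with probability $1-o(1)$.

Fix $A>0$ and choose $x_A$ with $n\mathsf F(x_A)=A$. Then $\min_iY_i\le x_A$ with probability at least $1-e^{-A}$. The expected number of $Y_i$ below $x_A+2\delta\ell$ is at most $An^{2C\delta}+1=o(n^{1/10})$. For $s=2\ell^{-3/2}$, the expected number of pairs $i\ne k$ with $Y_i\le x_A$ and $Y_i\le Y_k\le Y_i+s$ is at most $A^2(e^{Cs\ell}-1)+A/n=o(1)$. Apply Markov's inequality and let $A\to\infty$.
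\end{proof}

\begin{lemma}[Regular objects]\label{lem:reg}
Both notions of regularity are preserved by sums, matrix products, matrix--vector products and entrywise products of vectors. If $M\succeq\lambda I$ is symmetric and $\zeta$-regular, then $e^{\lambda t}e^{-tM}$ is $\zeta$-regular, uniformly for $t\le\log^2n$. Moreover:
\begin{enumerate}
\item $y$, $r_0$, $(V_i)_i$, $K_B$, $\Gamma$, $N$ and, for $\psi_1>1$, $P$ are regular.
\item $K$, $L$, $\Theta_0$, the vectors $\sigma^{(k)}(Xw_j)$ for $k\le2$, and the sums $m^{-1/2}\sum_{j\in I}a_j\sigma(Xw_j)$ over intervals $I\subset[m]$ are $\zeta$-regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\partial$ denote the difference between the values at two arrays in $\Omega$ at distance $s$. The closure properties follow by telescoping, with Lemma~\ref{lem:sym} supplying the $\ell_\infty$ bounds needed for entrywise products. Duhamel's formula gives $\|\partial e^{-tM}\|\le te^{-\lambda t}\|\partial M\|$.

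We have $\|\partial\Phi\|_F\lesssim s$, and hence
\[
\|\partial\hat\mu\|+\|\partial(k_i)_i\|+\|\partial K_B\|_F+\|\partial\Gamma\|_F\lesssim s/\sqrt n .
\]
With Lemma~\ref{lem:V}, this covers $(V_i)_i$, $K_B$ and $\Gamma$. By Lemma~\ref{lem:sym}, the off-diagonal entries of $K_B$ and $\Gamma$ are $\prec n^{-1/2}$. Therefore $\|\partial N\|_F\prec\|\partial K_B\|_F+\|\partial\Gamma\|_F$, and Lemma~\ref{lem:N} bounds $\|N\|$. Next, $P=I-Y(Y^TY)^{-1}Y^T$ with $Y=D_{\hat\mu}X^\circ/\sqrt d$. The singular values of $Y$ are of order one and $\|\partial Y\|\lesssim s/\sqrt n$, so $P$ is regular.

Part 2 follows from $\|\partial X\|_F\le\zeta s$, $\|W_0\|\lesssim1$ and the Schur bound. The entries of the partial sums are $\prec1$ by Hoeffding's inequality in $a$.

The vector $y$ is regular by assumption. For $r_0$ we still need a Lipschitz bound for $f_0(X)$ with no factor of $\zeta$. The function $f_0(b+\zeta z'q)$ is $O(1)$-Lipschitz in $b$. At $b=b_i$ and $z'=0$, its derivative in $z'$ is $\prec\zeta n^{-1/2}$ by Hoeffding's inequality. Its second derivative in $z'$ is everywhere $\lesssim\zeta^2n^{-1/2}$. So at $b=b_i$ it is $1$-Lipschitz on $|z'|\le\log n$. Changing first $z_i$ and then $b_i$ gives the required bound.
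\end{proof}

\end{document}
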